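# Distributed Probabilistic Bisection with Partial Views: Exact Localization Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a multidimensional target by agents that each sense one scalar feature of it, such as a range or a bearing, through noisy threshold queries. We find the exact error exponent of the greedy rule in which agents take turns querying the posterior median of their own feature. No choice of thresholds improves the exponent of any feature. The localization exponent is the minimum, over groups of agents, of the group's channel capacity divided by the number of dimensions invisible to everyone else. When only the whole network attains this minimum, the error is within a polynomial factor of the best possible with arbitrary yes-no questions. A two stage social learning algorithm attains the centralized exponents up to an explicit factor, which tends to one for weak responses or frequent averaging. The same theorem shows that Horstein's feedback scheme, run by several encoders, attains the Slepian–Wolf limit.

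## 1. Introduction

A camera measures a bearing and a range sensor measures a distance. Neither can locate a target alone. We consider bisection search by a network of such agents. Agent $i$ is tied to a reading $U_i=f_i(X^*)$ of the target $X^*$. It may ask whether $U_i$ lies below a threshold, and it receives a noisy response. A threshold at the posterior median extracts the full capacity of the agent's channel. However, information controls only the volume of the remaining uncertainty, which could form a long needle or several distant pieces. We ask how fast the error itself decays, and whether any other rule does better.

The probabilistic bisection algorithm goes back to Horstein [1]. In one dimension, a discretized version was analyzed in [2], optimality for entropy loss was proved in [3], and exponential decay of the error in [4]. Shayevitz and Feder [5] proved that the scheme achieves capacity. Mesa et al. [6] extended their theory to higher dimensions, for a single encoder that sees the whole target and with rate measured by volume.

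Collaborative versions were developed in [7] for a fusion center and in [8] for a network. The latter lists higher dimensions and the rate of convergence as open problems. Our starting point is the work of Tsiligkaridis and Tsiligkaridis [9], who combined bisection with the log-belief averaging of [10, 11]. For a scalar target they showed that the belief density at $X^*$ grows with exponent at least $K=\sum_i v_iC_i$, where $v_i$ is the centrality of agent $i$ and $C_i$ its capacity. They left the decay of the error open. Recent work [12] bounds the error of such networks for finitely many hypotheses and leaves continuous targets open.

This paper makes three contributions. First, we determine the exact exponents of bisection with partial views and prove a matching converse (Theorem 1). Second, we transfer the result to social learning on any strongly connected aperiodic network (Theorem 2). Finally, under a balance condition, we prove optimality up to a polynomial factor (Theorem 3).

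The cut formula for the exponent is familiar from distributed source coding [13, 14], where it is reached by random binning or planned time sharing. The associated convex program is that of Fujishige's lexicographically optimal base [15]. What is new is that median queries reach this optimum with no planning.

## 2. Problem Formulation

We write $\log$ for $\log_2$. The agents form the set $\mathcal N=\{1,\dots,N\}$. For a vector $c$ and $B\subseteq\mathcal N$, let $c_B$ be the restriction to $B$ and let $c(B)=\sum_{i\in B}c_i$. Vector inequalities are coordinatewise. Events indexed by $T$ hold *with overwhelming probability* (w.o.p.) if they fail with probability at most $2^{-\kappa T}$ for some $\kappa>0$ and all large $T$.

**Queries.** The target $X^*\in\mathcal X$ is drawn from a known prior $\pi_0$. The sensor maps $f_i:\mathcal X\to[0,1)$ are known. A query by agent $i$ at threshold $\theta$ returns the bit $I(U_i<\theta)$, flipped independently with probability $\epsilon_i\in(0,1/2)$. The likelihood $l(x)$ of the response is $1-\epsilon_i$ if the response equals $I(f_i(x)<\theta)$, and $\epsilon_i$ otherwise. Put

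$$C_i=1+\epsilon_i\log\epsilon_i+(1-\epsilon_i)\log(1-\epsilon_i),\qquad L_i=\log\frac{1-\epsilon_i}{\epsilon_i},\qquad L=\max_iL_i .$$

**Geometry.** The dyadic intervals of level $k$ are $[j2^{-k},(j+1)2^{-k})$. For $a\in\mathbb Z_{\ge0}^N$, an *$a$-box* is a set $\{x:f_i(x)\in I_i\text{ for all }i\}$, with $I_i$ dyadic of level $a_i$. Let $Q_a$ be the $a$-box containing $X^*$.

**Assumption 1.** There is a nondecreasing submodular set function $h$ on $\mathcal N$, with $h(\emptyset)=0$ and $h_0=\min_ih(\{i\})>0$, whose extension

$$H(a)=\int_0^\infty h(\{i:a_i>y\})\,dy \tag{1}$$

describes the masses of boxes. That is, for every $\eta>0$, w.o.p.,

$$|\log\pi_0(Q_a)+H(a)|\le\eta T\quad\text{for all }a\in\{0,\dots,T\}^N .$$

One should read $h(S)$ as the number of dimensions seen by the agents in $S$. The assumption implies that no $U_i$ has atoms, so exact medians exist. The next proposition is proved in Section 4.

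**Proposition 1.** *Assumption 1 holds in the following two models.*

*(a) Analytic sensors. Here $\mathcal X=[0,1]^d$, the prior has a bounded density, and each $f_i$ is nonconstant and real-analytic on a connected neighborhood of $\mathcal X$. The value $h(S)$ is the maximal rank of the Jacobian of $(f_i)_{i\in S}$. Moreover, for some $M$, all $a$ and all $\xi\ge1$,*

$$P\big(|\log\pi_0(Q_a)+H(a)|>M\xi\big)\le M2^{-\xi}.$$

*(b) Correlated sources. Here $U_i=\sum_{n\ge1}W_{i,n}2^{-n}$, where the vectors $(W_{i,n})_{i\in\mathcal N}$ are independent copies of a vector $W$ of nonconstant bits. The value $h(S)$ is the Shannon entropy of $W_S$.*

Analytic sensors are *identifiable* if $f=(f_1,\dots,f_N)$ satisfies $\|f(x)-f(y)\|\ge\lambda\|x-y\|$ on $\mathcal X$ for some $\lambda>0$. In that case $h(\mathcal N)=d$.

**Rates.** For $c\in(0,\infty)^N$, define

$$R(c)=\arg\max_{r\in(0,\infty)^N}\Big\{\sum_ic_i\ln r_i-H(r)\Big\}. \tag{2}$$

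This vector is homogeneous of degree one in $c$. We verify below that it is well defined and that its smallest coordinate is

$$R_*(c)=\min_{B\ne\emptyset}\frac{c(B)}{h(\mathcal N)-h(B^c)}, \tag{3}$$

where a zero denominator gives $+\infty$.

**Policies.** A *policy* makes $T$ queries in sequence. The agent $i_n$ and the threshold $\theta_n$ may depend on the earlier responses, on an independent random seed and on $T$. Let $\mathcal F_n$ be generated by the seed and the first $n$ responses, and let $\pi_n$ be the posterior given $\mathcal F_n$.

The policy has *shares* $w\in(0,1]^N$ if, for every $\eta>0$, w.o.p. each agent $i$ makes $w_it\pm\eta T$ of the first $t$ queries, for all $t\le T$. It is *$\Delta$-balanced* if the odds of $\{f_{i_n}<\theta_n\}$ under $\pi_{n-1}$ always lie in $[2^{-\Delta},2^\Delta]$. *Bisection* is the case $\Delta=0$.

**Network.** Let $\mathbf A$ be an irreducible aperiodic stochastic matrix with stationary distribution $v$. In round $t$ a set $\mathcal N_t$ of agents is active. These sets repeat periodically, and agent $i$ is active in a fraction $\omega_i>0$ of the rounds. Beliefs are densities with respect to $\pi_0$.

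> **Algorithm 1: Distributed bisection with partial views**
>
> Set $p_{i,0}=1$ for all $i$. For $t=0,1,\dots$:
>
> *Stage 1.* Each $i\in\mathcal N_t$ queries the median of $f_i$ under $p_{i,t}$, obtains a likelihood $l_{i,t}$, and sets $\tilde p_{i,t}\propto p_{i,t}\,l_{i,t}^{1/v_i}$. Other agents set $\tilde p_{i,t}=p_{i,t}$.
>
> *Stage 2.* Each $i\in\mathcal N$ sets $p_{i,t+1}\propto\prod_j\tilde p_{j,t}^{\,A_{i,j}}$.

Apart from the sensor maps and the activity schedule, this differs from the algorithm of [9] only in the power $1/v_i$. That device comes from [16]. It compensates for the weight $v_i$ that repeated averaging gives to the evidence of agent $i$.

## 3. Performance Analysis

### 3.1. Exact exponents

**Theorem 1.** *Let Assumption 1 hold, and consider a policy with shares $w$. Put $c_j=w_jC_j$ and $R=R(c)$. Fix $i\in\mathcal N$ and $\zeta>0$.*

*(a) If the policy is $\Delta$-balanced, there is $\kappa>0$ such that, w.o.p.,*

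$$\pi_T\big(\{x:|f_i(x)-U_i|>2^{-(4^{-\Delta}R_i-\zeta)T}\}\big)\le2^{-\kappa T}.$$

*(b) Whether or not the policy is balanced, every $\mathcal F_T$-measurable estimator satisfies $|\hat U_i-U_i|>2^{-(R_i+\zeta)T}$ w.o.p.*

*In particular, under bisection the posterior medians $\hat U_{i,T}$ have exponentially small mean squared error, and almost surely*

$$\lim_{T\to\infty}\frac1T\log\frac1{|\hat U_{i,T}-U_i|}=R_i\quad\text{for every }i.$$

**Proof.** We follow the largest box around the target that no query has cut. Every group of agents must turn its information into a refinement of its own sides of this box. We show that this forces the sides to shrink at the rates (2).

*Step 1: the convex program.* The function $H$ is nondecreasing, positively homogeneous and convex [17]. It also has diminishing returns: by submodularity of the integrand in (1), the gain from raising the coordinates in $B$ can only shrink when the other coordinates are raised.

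Since $H(r)\ge h_0\max_ir_i$, the strictly concave objective in (2) has a unique maximizer $R$. The vector $b$ with $b_j=c_j/R_j$ is a subgradient of $H$ at $R$. By homogeneity,

$$H(R)=\langle b,R\rangle,\qquad H(y)\ge\langle b,y\rangle\quad\text{for all }y\ge0. \tag{4}$$

Thus $b(S)\le h(S)$ for all $S$. By (1), equality holds for every upper level set of $R$, including $\mathcal N$. Hence

$$c(B)\ge(\min_jR_j)\,b(B)\ge(\min_jR_j)\big(h(\mathcal N)-h(B^c)\big),$$

with equality when $B$ is the set of minimal coordinates. This proves (3).

Now let $0\le x\le y$ and $0\le u\le u'$. Monotonicity, diminishing returns and (4) give two inequalities. If $x_B\ge uR_B$, $y_B\le u'R_B$ and $x_{B^c}\ge u'R_{B^c}$, then

$$H(y_B,x_{B^c})-H(x)\le H(u'R)-H(uR_B,u'R_{B^c})\le(u'-u)c(B). \tag{5}$$

If $x_B\le uR_B$, $y_B\ge u'R_B$ and $y_{B^c}\le uR_{B^c}$, then

$$H(y)-H(x_B,y_{B^c})\ge H(u'R_B,uR_{B^c})-H(uR)\ge(u'-u)c(B). \tag{6}$$

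*Step 2: information.* Let $l_n$ be the likelihood of the $n$th response, and write $\pi(l)=\int l\,d\pi$. Define

$$\sigma_n=\log\big(2l_n(X^*)\big),\qquad \imath_n=\log\frac{l_n(X^*)}{\pi_{n-1}(l_n)},\qquad J_B(s,t)=\sum_{s<n\le t,\ i_n\in B}\imath_n .$$

Put $J(t)=J_{\mathcal N}(0,t)$ and $\gamma=4^{-\Delta}$. Note that $|\imath_n|\le L$. We claim that for every $\eta>0$, w.o.p., for all $B$ and $s\le t\le T$,

$$\gamma c(B)(t-s)-\eta T\le J_B(s,t)\le c(B)(t-s)+\eta T. \tag{7}$$

The upper bound holds for every policy, and the lower bound for $\Delta$-balanced ones.

For the upper bound, write $\imath_n=\sigma_n+\log\frac1{2\pi_{n-1}(l_n)}$. Given $\mathcal F_{n-1}$, the bounded variable $\sigma_n$ has mean $C_{i_n}$, and $1/(2\pi_{n-1}(l_n))$ has mean one. Apply Azuma's inequality to the sum of the first terms and Markov's inequality to the product of these fractions. Then use the shares and a union bound over $B,s,t$.

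For the lower bound, condition on $\mathcal F_{n-1}$ and $X^*$, and write $\epsilon=\epsilon_{i_n}$. Let $q$ be the posterior mass of the side of the query that does not contain $X^*$. Then $q\ge q_0:=1/(1+2^\Delta)$. The conditional mean of $\imath_n$ is the binary divergence

$$\mathrm{KL}(\epsilon\,\|\,\epsilon+z)=\frac1{\ln2}\int_0^z\frac{y\,dy}{(\epsilon+y)(1-\epsilon-y)},\qquad z=q(1-2\epsilon).$$

This function increases with $z$ and equals $C_{i_n}$ at $z=1/2-\epsilon$. Its ratio to $z^2$ decreases on $(0,1/2-\epsilon]$. So the mean is at least $(2q_0)^2C_{i_n}\ge\gamma C_{i_n}$, and Azuma's inequality applies again.

*Step 3: the uncut box.* A threshold *cuts* an interval if it lies in its interior. Let $a_i(t)$ be the least level at which the dyadic interval containing $U_i$ is cut by none of agent $i$'s thresholds up to time $t$. The vector $a(t)$ is nondecreasing, and $a(0)=0$. If $a\ge a(t)$, then $l_1,\dots,l_t$ are constant on $Q_a$, so

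$$\log\pi_t(Q_a)=J(t)+\log\pi_0(Q_a). \tag{8}$$

We will repeatedly use the following fact, which is immediate on conditioning.

> **(F)** If $\mathcal F_t$ determines a family of at most $m$ sets, then the probability that $X^*$ lies in a member of $\pi_t$-mass at most $p$ is at most $mp$.

Put $D=\lceil(L+2)T/h_0\rceil$. Let $\mathcal E_\xi$ be the event that $|\log\pi_0(Q_a)+H(a)|\le\xi$ for all $a\in\{0,\dots,D\}^N$.

**Lemma 1.** *Consider any policy and let $1\le\xi\le T$. On $\mathcal E_\xi$, apart from an event of probability $T^{O(1)}2^{-\xi}$, we have $\max_ia_i(T)\le D$ and, for all $B$ and $s\le t\le T$,*

$$|H(a(t))-J(t)|\le2\xi, \tag{9}$$

$$H(a_B(t),a_{B^c}(s))-H(a(s))\ge J_B(s,t)-4\xi, \tag{10}$$

$$H(a(t))-H(a_B(s),a_{B^c}(t))\le J_B(s,t)+8\xi. \tag{11}$$

*Proof.* If $a_i(T)>D$, then $U_i$ lies in one of at most $T$ cut intervals of level $D$. On $\mathcal E_\xi$, that interval has posterior mass at most $2^{LT-h_0D+\xi}\le2^{-\xi}$. By (F), this has probability at most $T2^{-\xi}$.

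Let $\mathcal I_i(t)$ be the family of maximal dyadic intervals, of level at most $D$, that agent $i$ has not cut by time $t$. Each member other than $[0,1)$ has a cut parent, so there are at most $1+2TD$ members. Hence $Q_{a(t)}$ belongs to a family of at most $(1+2TD)^N$ boxes determined by $\mathcal F_t$. By (F), we may assume that $2^{-\xi}\le\pi_t(Q_{a(t)})\le1$ for all $t$. Together with (8), this gives (9).

Next fix a deterministic $a$ and put

$$r_n=\frac{\pi_n(Q_a)}{\pi_{n-1}(Q_a)}=\frac{\pi_{n-1}(l_n\mid Q_a)}{\pi_{n-1}(l_n)}.$$

The last numerator is the probability of the observed response given $\mathcal F_{n-1}$ and the box $Q_a$. So $1/r_n$ has mean one under this conditioning. By Markov's inequality and a union bound, we may assume that

$$\sum_{s<n\le t,\ i_n\notin B}\log r_n\ge-\xi$$

simultaneously for all $a\in\{0,\dots,D\}^N$ and all $B,s,t$.

We may therefore take $a=(a_B(t),a_{B^c}(s))$. If $n\le t$ and $i_n\in B$, then $l_n$ is constant on $Q_a$, so $\log r_n=\imath_n$. Since $a\ge a(s)$, equation (8) yields

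$$0\ge\log\pi_t(Q_a)\ge\log\pi_s(Q_a)+J_B(s,t)-\xi\ge J(s)-H(a)+J_B(s,t)-2\xi .$$

With (9), this gives (10). Finally, (9) gives $H(a(t))-H(a(s))\le J_{\mathcal N}(s,t)+4\xi$. Subtracting (10) for the set $B^c$ gives (11). ∎

*Step 4: a comparison lemma.* The next statement is deterministic. Its proof is a fluid limit argument of the kind used in queueing theory.

**Lemma 2.** *For every $\delta>0$ there is $\eta>0$ with the following property. Let $\beta:[0,1]\to[0,\infty)^N$ be nondecreasing, and put $\underline\beta=\min_i\beta_i$ and $\overline\beta=\max_i\beta_i$.*

*(a) For $s<t$ and $B\neq\emptyset$, put $u=\min_{i\in B}\beta_i(s)$ and $u'=\max_{i\in B}\beta_i(t)$. Suppose that $u'-u\ge t-s-\eta$ whenever $u'<1$ and $u'<\beta_j(s)$ for all $j\notin B$. Then $\underline\beta(1)\ge1-\delta$.*

*(b) Suppose that $\beta(0)=0$, and that $u'-u\le t-s+\eta$ whenever $\overline\beta(s)<u<u'<\overline\beta(t)$ and no $\beta_i(t)$ lies in $[u,u']$. Then $\overline\beta(1)\le1+\delta$.*

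*Proof.* Suppose there are counterexamples with $\eta\to0$. Truncating all coordinates at $1+\delta$ preserves the hypotheses. By Helly's selection theorem, a subsequence converges pointwise. The side conditions are open, so the limit $\beta$ satisfies the relevant hypothesis with $\eta=0$. It has $\underline\beta(1)\le1-\delta$ in case (a), and $\overline\beta(1)=1+\delta$ in case (b).

(a) At almost every $s\in(0,1)$, all the $\beta_i$ and $\underline\beta$ are differentiable. Let $B$ be the set of minimal coordinates at such an $s$. For $i\in B$, the nonnegative function $\beta_i-\underline\beta$ vanishes at $s$, so $\beta_i'(s)=\underline\beta'(s)$. The side conditions hold for $t$ slightly above $s$, and therefore $\underline\beta'(s)\ge1$. Monotonicity gives $\underline\beta(1)\ge\int_0^1\underline\beta'\ge1$, a contradiction.

(b) The points $\beta_i(t)$ divide $(\overline\beta(s),\overline\beta(t))$ into at most $N$ intervals, each of length at most $t-s$. So $\overline\beta$ is Lipschitz. For fixed $t$ and $s$ slightly below $t$, none of these points lies in $(\overline\beta(s),\overline\beta(t))$. Hence $\overline\beta'\le1$ almost everywhere and $\overline\beta(1)\le1$, a contradiction. ∎

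*Step 5: removing distant mass.* So far the uncut box is only known to have mass at least $2^{-\xi}$. A Bhattacharyya argument, in the spirit of [2, 4], shows that a few more queries concentrate the posterior on it.

**Lemma 3.** *Consider a $\Delta$-balanced policy, and fix $i$ and $s\le T$. Let $m$ be the number of queries by agent $i$ in $(s,T]$, and let $\mu=(1-(1-2\epsilon_i)^2q_0^2)^{1/2}<1$. Apart from an event of probability $T^{O(1)}2^{-\xi}$, either $a_i(s)>D$ or*

$$\pi_T\big(\{x:|f_i(x)-U_i|>2^{-a_i(s)}\}\big)\le2^{3\xi+1}\mu^{2m}.$$

*Proof.* Let $z$ be an $\mathcal F_s$-measurable point. Put $F_n=\pi_n(f_i<z)$ and $G_n=\sqrt{F_n(1-F_n)}$. For $n>s$ with $G_{n-1}>0$, Bayes' rule gives

$$E[G_n\mid\mathcal F_{n-1}]=G_{n-1}\sum_y\sqrt{P_1(y)P_0(y)}.$$

Here $P_1$ and $P_0$ are the conditional laws of the response given $U_i<z$ and $U_i\ge z$. The sum is at most $\sqrt{1-\mathrm{TV}(P_1,P_0)^2}$.

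Suppose $i_n=i$ and $\theta_n\le z$. The event $U_i<\theta_n$ has conditional probability at least $q_0$ in the first case and zero in the second. Thus $\mathrm{TV}(P_1,P_0)\ge(1-2\epsilon_i)q_0$. The case $\theta_n>z$ is symmetric. It follows that $E[G_T\mu^{-m}]\le1$.

By Markov's inequality and (F), with probability at least $1-3\cdot2^{-\xi}$ we have $G_T\le2^\xi\mu^m$, and the side of $z$ containing $U_i$ has mass at least $2^{-\xi}$. The other side then has mass at most $2^{3\xi}\mu^{2m}$. Take a union bound over all endpoints $z$ of intervals in $\mathcal I_i(s)$, and use the two endpoints of the interval containing $U_i$. ∎

*Step 6: achievability.* Fix a small $\delta>0$. Take $\xi=\eta'T$, with $\eta'$ sufficiently small in terms of $\delta$. Then, w.o.p., the conclusions of Lemma 1 hold and (7) holds with error $\xi$. Put

$$T'=\lfloor(1-\delta)T\rfloor,\qquad \beta_j(\tau)=\frac{a_j(\lfloor\tau T'\rfloor)}{\gamma R_jT'}.$$

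For $s,t,B,u,u'$ as in Lemma 2(a), inequalities (5), (10) and (7) give

$$\gamma T'(u'-u)c(B)\ge\gamma c(B)\big((t-s)T'-1\big)-5\xi .$$

So Lemma 2(a) applies, and $a_i(T')\ge(1-\delta)\gamma R_iT'$.

Agent $i$ makes at least $w_i\delta T/2$ queries after time $T'$, w.o.p. For small $\eta'$, the bound of Lemma 3 with $s=T'$ is therefore exponentially small. Choosing $\delta$ small in terms of $\zeta$ proves (a).

*Step 7: converse.* Now put $\beta_j(\tau)=a_j(\lfloor\tau T\rfloor)/(R_jT)$. For $s,t,u,u'$ as in Lemma 2(b), the set $B=\{j:\beta_j(t)>u'\}$ is nonempty. Inequalities (6), (11) and (7) give

$$T(u'-u)c(B)\le c(B)\big((t-s)T+1\big)+9\xi .$$

Hence, w.o.p., $a(T)\le a:=\lceil(1+\delta)RT\rceil$.

Obtain $a'$ from $a$ by adding $\lceil\delta T\rceil$ to coordinate $i$. By (4), $H(a')-H(a)\ge b_i\delta T-O(1)$. By (8) and Assumption 1, w.o.p.,

$$\frac{\pi_T(Q_{a'})}{\pi_T(Q_a)}=\frac{\pi_0(Q_{a'})}{\pi_0(Q_a)}\le2^{-b_i\delta T/2}. \tag{12}$$

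Inside each $a$-box, at most three $a'$-boxes meet $\{x:|f_i(x)-\hat U_i|\le2^{-a_i'}\}$. Condition on $\mathcal F_T$ and sum over the $a$-boxes. The probability that both (12) and $|\hat U_i-U_i|\le2^{-a'_i}$ hold is then at most $3\cdot2^{-b_i\delta T/2}$. This proves (b).

The last assertions of the theorem follow from boundedness of the error and the Borel–Cantelli lemma. ∎

**Corollary 1.** *For identifiable analytic sensors, let $\hat X_T$ minimize $\|f(x)-\hat U_T\|$ over $\mathcal X$. Under bisection, almost surely,*

$$\lim_{T\to\infty}\frac1T\log\frac1{\|\hat X_T-X^*\|}=R_*(c)=\min_{B\neq\emptyset}\frac{c(B)}{d-h(B^c)}.$$

*The mean squared error decays exponentially. No policy with the same shares, and no estimator, has a larger almost sure exponent.*

**Proof.** We have $\|\hat X_T-X^*\|\le2\|\hat U_T-U\|/\lambda$. Conversely, each $f_i$ is Lipschitz, so Theorem 1(b) applied to $f_i(\hat X)$ bounds the accuracy of any estimator $\hat X$. ∎

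### 3.2. Social learning

Fix an agent $j$ and a reading $i$. Let $\hat U_t$ be the median of $f_i$ under the belief $p_{j,t}$, and put $e_t=t^{-1}\log(1/|\hat U_t-U_i|)$. Define

$$\Delta=\sup_{t\ge0,\ k\in\mathcal N_t}\Bigg[\sum_{m\in\mathcal N_t\setminus\{k\}}L_m+\sum_{\tau=1}^t\ \sum_{m\in\mathcal N_{t-\tau}}\Big|\frac{(\mathbf A^\tau)_{k,m}}{v_m}-1\Big|L_m\Bigg]. \tag{13}$$

This is finite because the rows of $\mathbf A^\tau$ converge geometrically to $v$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Put $c_k=\omega_kC_k$. Under Algorithm 1, almost surely,*

$$4^{-\Delta}R_i(c)\le\liminf_{t\to\infty} e_t\le\limsup_{t\to\infty} e_t\le R_i(c).$$

*The upper bound holds for every threshold protocol with the same active sets, even one run by a fusion center.*

*(b) Consider the following copying variant. All agents are always active, and Stage 1 is the ordinary Bayes update. In Stage 2, agent $k$ adopts the belief of one agent drawn independently from row $k$ of $\mathbf A$. Then $e_t\to R_i(c)$ almost surely, with $c_k=v_kC_k$.*

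*In both cases the mean squared error decays exponentially. For identifiable analytic sensors, the same statements hold for each agent's localization error, with $R_*$ in place of $R_i$.*

**Proof.** (a) List the queries by round, and within a round by agent. This is a policy with shares proportional to $\omega$, and $t$ rounds contain $T=t\,\omega(\mathcal N)+O(1)$ queries. Unrolling the two stages gives

$$\log p_{k,t}=\sum_{\tau=1}^t\sum_{m\in\mathcal N_{t-\tau}}\frac{(\mathbf A^\tau)_{k,m}}{v_m}\log l_{m,t-\tau}+\text{const}.$$

The log-density of the exact posterior just before agent $k$'s query has the same form, with all coefficients equal to one. It also contains the earlier queries of round $t$. Since $\log l_{m,\cdot}$ has oscillation at most $L_m$, the difference of the two log-densities has oscillation at most $\Delta$.

The query has odds one under $p_{k,t}$, so the policy is $\Delta$-balanced. The same expansion shows that after each round every belief is within a constant factor of the exact posterior. Theorem 1 and homogeneity of $R$ now give the claim.

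(b) Treat the random draws as the seed, and trace $p_{j,t}$ backward through the agents that held it. This belief is the exact posterior given the $t$ responses along that line. Each threshold on the line is the median of the preceding posterior, so the line is a bisection policy of length $t$.

Read backward, its agents form a Markov chain with matrix $\mathbf A$. Occupation frequencies of a finite irreducible chain concentrate exponentially, so the policy has shares $v$. Theorem 1 allows the policy to depend on the horizon, and the Borel–Cantelli lemma gives the limit.

The remaining statements follow as in Corollary 1. ∎

The factor $4^{-\Delta}$ tends to one in two regimes. If all agents are always active on a fixed network, then $\Delta=O(L)$, which vanishes as all $\epsilon_i\to1/2$. If one agent queries every $r$ rounds, then $\Delta$ is exponentially small in $r$ at any noise level. If the agents take turns and every row of $\mathbf A$ equals $v$, then $\Delta=0$.

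For a scalar target, $h(S)=1$ for all nonempty $S$, and the exponent in (b) is $\sum_kv_kC_k$. Thus the constant $K$ of [9] is the exact error exponent of the copying variant, and (3) is its extension to higher dimensions.

### 3.3. Optimality up to a polynomial factor

For a fixed schedule of agents, $\Sigma_T=\sum_{n\le T}\sigma_n$ is a sum of independent terms. It depends only on which responses were flipped, and not on the questions asked.

**Theorem 3.** *Consider identifiable analytic sensors and a periodic schedule with shares $w$. Put $c_i=w_iC_i$, and suppose that only $B=\mathcal N$ attains the minimum in (3). There is $M$ such that, with probability $1-O(T^{-2})$, bisection satisfies*

$$\|\hat X_T-X^*\|\le T^M2^{-\Sigma_T/d}.$$

*Every procedure with the same schedule, even one asking arbitrary yes-no questions about $X^*$, has error at least $T^{-M}2^{-\Sigma_T/d}$ with probability $1-O(T^{-2})$.*

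**Proof.** Here $R_*=c(\mathcal N)/d$. Choose $R'>R_*$ such that $c(B)\ge R'(d-h(B^c))$ for all proper nonempty $B$. Choose $\delta>0$ with $(1-\delta)R'>R_*$, and then a sufficiently small $\eta'>0$.

Take $\xi=M_1\log T$. For large $M_1$, Proposition 1(a) shows that $\mathcal E_\xi$ and the conclusions of Lemmas 1 and 3 fail with probability $O(T^{-2})$. Under bisection, $\imath_n=\sigma_n$. Take $k=\lceil M_2\log T\rceil$ with $M_2$ so large that $\xi\le\eta'k$ and, by Hoeffding's inequality, with probability $1-O(T^{-2})$,

$$|J_B(s,t)-c(B)(t-s)|\le\eta'k\quad\text{for all }B\text{ and }0\le t-s\le k .$$

By (9), $H(a(n))$ then grows by at most $dR_*k+5\eta'k$ in $k$ steps.

Put $\underline a(n)=\min_ia_i(n)$ and $\Gamma(n)=H(a(n))-d\,\underline a(n)$. Suppose that $\Gamma(n)\ge dR'k$. Since $H(a)\le d\max_ia_i$, some $j$ has $a_j(n)\ge\underline a(n)+R'k$. Define

$$\beta_i(\tau)=\frac{a_i(n+\lfloor\tau k\rfloor)-\underline a(n)}{R'k}.$$

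Any set $B$ meeting the side conditions of Lemma 2(a) omits $j$, so it is proper. For such a set, formula (1) bounds the corresponding left side of (10) by

$$(d-h(B^c))R'k(u'-u)\le c(B)k(u'-u).$$

The right side of (10) is at least $c(B)((t-s)k-1)-5\eta'k$. So Lemma 2(a) applies, and $\underline a(n+k)\ge\underline a(n)+(1-\delta)R'k$. For small $\eta'$, this gives $\Gamma(n+k)\le\Gamma(n)$.

If instead $\Gamma(n)<dR'k$, then $\Gamma(n+k)=O(k)$. By induction, $\Gamma=O(\log T)$ at all multiples of $k$ up to $T$.

Choose such a multiple $s$ with $T-s=O(\log T)$, but with $T-s$ large enough that the bound in Lemma 3 is below $1/2$ for all $i$. Every median is then within $2^{-\underline a(s)}$ of its reading. Moreover,

$$d\,\underline a(s)\ge J(s)-2\xi-\Gamma(s)\ge\Sigma_T-O(\log T).$$

This proves the upper bound.

For the lower bound, let $P'$ be the law under which the responses are fair coins independent of $X^*$. Then $dP/dP'=2^{\Sigma_T}$. Under $P'$, an estimator falls within distance $r$ of $X^*$ with probability $O(r^d)$. Hence, for each integer $m$,

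$$P\big(m\le\Sigma_T<m+1,\ \|\hat X-X^*\|\le T^{-M}2^{-m/d}\big)=O(T^{-Md}).$$

Summing over the $O(T)$ possible values of $m$, with $M\ge3$, completes the proof. ∎

By the central limit theorem for $\Sigma_T$, the quantity $T^{-1/2}\big(-\log\|\hat X_T-X^*\|-R_*T\big)$ is asymptotically centered normal under the hypotheses of Theorem 3. Its limiting variance is $d^{-2}\sum_iw_i\epsilon_i(1-\epsilon_i)L_i^2$. No procedure with the same schedule improves this second-order term.

## 4. Sensor Models and Examples

**Proof of Proposition 1.** (a) Let $g$ be the product of those minors of the Jacobian of $f$ that are not identically zero. All maximal ranks are attained wherever $g\ne0$. So $h$ is the rank function of a family of nonzero vectors, and has the required properties.

For some $\alpha\in(0,1]$, the set $\{x\in\mathcal X:|g(x)|\le\rho\}$ has volume $O(\rho^\alpha)$. Indeed, by Weierstrass preparation, $g$ is locally, after a rotation, a nonvanishing function times a monic polynomial of some degree $k$ in one variable. The inequality $|g|\le\rho$ places that variable within $O(\rho^{1/k})$ of a root. Compactness gives the global bound.

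For small $\rho$, tile $\mathcal X$ with $O(\rho^{-3d})$ cubes of side at most $\rho^3$. Call a cube *good* if it contains a point with $|g|>\rho$. The target lies in a good cube with probability $1-O(\rho^\alpha)$.

Number the agents so that $a_1\ge\dots\ge a_N$. Let $S$ consist of those $i$ with $h(\{1,\dots,i\})>h(\{1,\dots,i-1\})$. Then $H(a)=\sum_{i\in S}a_i$. Append $d-|S|$ coordinates of $x$ to $f_S$ to form a map $\Phi$ whose Jacobian determinant is, up to sign, a factor of $g$.

At some point of a good cube, this determinant has size $\Omega(\rho)$. Second derivatives are bounded. By the inverse function theorem, the cube therefore lies in an open set that $\Phi$ maps diffeomorphically onto a ball of radius $\Omega(\rho^2)$, with $\|D\Phi^{-1}\|=O(1/\rho)$.

On this open set, for $i\notin S$, maximality of the ranks puts $\nabla f_i$ in the span of $\{\nabla f_j:j\in S,\ j<i\}$. Integrating along segments in the ball gives

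$$|f_i(x)-f_i(y)|\le O(1/\rho)\max_{j\in S,\ j<i}|f_j(x)-f_j(y)|.$$

Consequently, a good cube meets at most $O(\rho^{-N})2^{H(a)}$ of the $a$-boxes. Also, by changing variables, its intersection with any one of them has prior mass $O(\rho^{-d})2^{-H(a)}$.

The first fact and (F) give $\pi_0(Q_a)\ge\rho^{N+3d+1}2^{-H(a)}$ with probability $1-O(\rho^\alpha)$. Applying (F) within each box, the cube containing $X^*$ carries at least a fraction $\rho^{3d+1}$ of the mass of $Q_a$, with probability $1-O(\rho)$. If that cube is good, the second fact gives $\pi_0(Q_a)\le O(\rho^{-4d-1})2^{-H(a)}$.

Taking $\rho=2^{-\xi/\alpha}$ proves the stated bound. Bounded values of $\xi$ are covered by enlarging $M$. A union bound over $a$ gives Assumption 1.

(b) Entropy is nondecreasing and submodular. The quantity $-\log\pi_0(Q_a)$ is a sum of $\max_ia_i$ bounded independent terms, one for each digit position. The $n$th term has mean $h(\{i:a_i\ge n\})$, and these means sum to $H(a)$. Hoeffding's inequality and a union bound finish the proof. ∎

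**Range sensors.** Place $N>d$ range sensors in general position outside the cube, and scale their readings into $[0,1)$. They are identifiable, and $h(S)=\min(|S|,d)$. If $c_1\ge\dots\ge c_N$, then (3) becomes

$$R_*(c)=\min_{0\le k<d}\frac{c_{k+1}+\dots+c_N}{d-k}.$$

Take the error probabilities simulated in [9]: two accurate agents with $\epsilon=0.05$, and eighteen noisy agents with $\epsilon=0.4$. Let each agent query once per round, in turn. Theorem 1 gives the following exponents in bits per round.

| $d$ | Total capacity$/d$ | Accurate readings | Noisy readings | Localization |
|---|---|---|---|---|
| 2 | 0.975 | 0.975 | 0.975 | 0.975 |
| 3 | 0.650 | 0.714 | 0.523 | 0.523 |

In the plane, Theorem 3 applies. In three dimensions, the noisy agents alone set the localization exponent, and improving the two accurate sensors does not change it. Without collaboration, a noisy agent learns its own reading with exponent only $0.029$.

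The best placement of agents also changes with the dimension. For a scalar target, [9] suggests making the accurate agents central. Consider the copying variant with $d=3$, and let $x$ be the total centrality of the noisy agents. Formula (3) gives

$$R_*\le\min\Big\{xC_{\rm noisy},\ \tfrac13\big(xC_{\rm noisy}+(1-x)C_{\rm accurate}\big)\Big\}.$$

The right side is largest at $x\approx0.925$, where equal centralities within each class attain it. Each noisy agent then has centrality $0.051$, and each accurate agent only $0.038$.

**Correlated sources.** In model (b), each agent is an encoder that holds one binary source and has its own binary symmetric channel. All channel outputs are fed back to all encoders. In each round the encoders take turns sending whether their source, read as a binary fraction, lies below its posterior median. This is Horstein's scheme.

By Theorem 1, after $t$ rounds the receiver recovers the first $\lfloor rt\rfloor$ letters of every source, with exponentially small error probability, for every

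$$r<\min_{B\ne\emptyset}\frac{\sum_{i\in B}C_i}{\mathrm{Ent}(W_B\mid W_{B^c})}.$$

To see this, note that accuracy $2^{-r't}$ with $r'>r$ determines those letters unless they are followed by a constant run of about $(r'-r)t$ letters, which is exponentially unlikely. The right side is the Slepian–Wolf limit for independent channels [13, 14]. It is reached here without binning, a block length or a rate allocation.

## 5. Conclusion

For agents with partial views, median queries attain the optimal error exponent of every reading simultaneously, in any dimension. Social learning retains these exponents up to the factor $4^{-\Delta}$.

Several questions remain. Our almost sure statements cover almost every target under the prior, rather than every target. We prove exponential decay of the mean squared error but do not identify its exact exponent. For simultaneous queries at a fixed noise level, Theorem 2(a) gives only bounds on the exponent of Algorithm 1. Finally, the proof needs beliefs close to a true posterior, so it does not cover log-belief averaging without the power $1/v_i$.
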